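\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\CS}{\mathcal{C}}

\title{A Short Proof of the Sample Complexity Bound\\
for Common-Set Prompting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Common-set prompting estimates the hidden dimension of a language model from
the tokens that are sampled under every prompt in a collection.
\citet{ellis} bounded the number of samples needed to obtain enough such
tokens. Their proof uses negative association, two of its closure theorems,
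and a Chernoff bound for dependent variables. We give a self-contained proof
that uses none of these. For a single draw, the generating-function estimate
we need is Bernoulli's inequality. The estimate passes to complements by
symmetry and to independent intersections by substitution, and these two
operations build the common set. Markov's inequality then gives the full
theorem, with a slightly better constant. The same proof covers the
non-uniform version.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How often must each of $D$ prompts be sampled before $d$ tokens have appeared
under all of them? The answer governs the cost of the NightVision attack of
\citet{ellis}. Like the attacks of \citet{carlini} and \citet{finlayson},
NightVision reads a model's hidden dimension off the spectrum of a matrix of
model outputs. It sees an entry of this matrix only when the corresponding
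token happens to be sampled, so it needs many tokens that are common to all
prompts.

The expected number of common tokens is easy to compute. The difficulty is
concentration: tokens compete for the same draws, so their membership events
are dependent. \citet{ellis} handle this with the theory of negative
association. We show that it is enough to follow one generating function
through the construction of the common set.

\textbf{Contributions.} We make two contributions.

\noindent\emph{(1) A simpler proof:}
We prove the main theorem of \citet{ellis} from one lemma with three one-line
parts, followed by Markov's inequality. The argument uses no correlation
inequality, coupling, or cited concentration bound.

\noindent\emph{(2) Full strength:}
We recover both their theorem and their corollary for non-uniform
distributions. In each, the term $2\ln(1/\delta)$ improves to $\ln(1/\delta)$.

\section{Technical Preliminaries}
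\label{sec:prelim}

\paragraph{Sampling Model.}
Let $\V$ be a finite vocabulary with $|\V|\ge 2$. For each prompt $q\in[D]$ we
draw tokens $Y_{q,1},\dots,Y_{q,N}\in\V$, and all $DN$ draws are independent.
The tokens seen under prompt $q$, and the \emph{common set}, are
\[
  \T_q \triangleq \{Y_{q,1},\dots,Y_{q,N}\},
  \qquad
  \CS \triangleq \T_1\cap\dots\cap\T_D .
\]

\paragraph{Elementary Inequalities.}
We use Markov's inequality, the bounds $1+s\le e^s$ for real $s$ and
$1+u+u^2/2\le e^u$ for $u\ge0$, and Bernoulli's inequality
$1+js\le(1+s)^j$ for $s>-1$ and integers $j\ge0$. Nothing else is assumed.

\section{Related Work}
\label{sec:related}

The only earlier proof of the theorem that we know is that of \citet{ellis}.
They encode each draw as a one-hot vector, which is negatively associated (NA)
by a lemma of \citet{dubhashi}. Two closure theorems of \citet{joagdev} carry
NA over to the indicators $\mathbf 1(v\in\CS)$. They then invoke the Chernoff
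bound for NA variables and solve a quadratic inequality. We keep their plan of
starting from one draw and applying closure rules. What changes is the
property being carried. NA quantifies over all pairs of monotone functions on
disjoint coordinates, and must afterwards be converted into a bound on
exponential moments. Our property is that bound itself.

Other general tools could replace NA, but each leaves a dependence condition
to be checked for $\CS$ (Table~\ref{tab:prior}). \citet[Theorem~4]{janson}
bounds the exponential moments of negatively related indicators by those of
independent ones. \citet{arratia} derive tail bounds from bounded size-bias
couplings, and \citet{bartroff} construct such couplings for occupancy models.
Both methods require control of the experiment conditioned on a given token
appearing under every prompt. The method of \citet{panconesi} requires, for
the lower tail, a product bound on the probability that $\CS$ misses a given
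set. Appendix~\ref{app:related} credits the individual ingredients of our
argument.

\begin{table}[htbp]
\centering
\footnotesize
\caption{Routes to a lower-tail bound for $|\CS|$. The middle three rows are
general methods that could be applied to the problem.}
\label{tab:prior}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Work} & \textbf{To be established for $\CS$}
  & \textbf{Link to exponential moments}\\
\midrule
\citet{ellis}     & NA, from three cited results & Product inequality for NA\\
\citet{janson}    & Monotone coupling given $v\in\CS$ & Induction over tokens\\
\citet{arratia}   & Bounded size-bias coupling & Differential inequality\\
\citet{panconesi} & Product bound on $\P(S\cap\CS=\emptyset)$ & Moment expansion\\
\textbf{This paper} & Inequality \eqref{eq:one}, from Bernoulli's
  & None needed\\
\bottomrule
\end{tabular}
\end{table}

\section{Sub-Binomial Sets: Method and Analysis}
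\label{sec:method}

We first describe the property on which the proof rests, and then state the
bound that it gives.

\subsection{Sub-Binomial Sets}

\begin{definition}[Sub-binomial set]
\label{def:sub}
Let $U$ be a finite set and $a\in[0,1]$. A random subset $R\subseteq U$ is
\emph{$a$-sub-binomial} if, for every fixed $S\subseteq U$ and all $x,y>0$,
\begin{equation}
  \E\bigl[x^{|S\cap R|}\,y^{|S\setminus R|}\bigr]
  \le \bigl(ax+(1-a)y\bigr)^{|S|}.
  \label{eq:two}
\end{equation}
\end{definition}

Equality holds when $R$ contains each element independently with probability
$a$. Both sides of \eqref{eq:two} are homogeneous of degree $|S|$ in $(x,y)$,
so the condition is equivalent to its case $y=1$:
\begin{equation}
  \E\bigl[x^{|S\cap R|}\bigr] \le \bigl(1+a(x-1)\bigr)^{|S|}
  \qquad\text{for all } S\subseteq U \text{ and } x>0 .
  \label{eq:one}
\end{equation}
Form \eqref{eq:two} treats $R$ and its complement alike. Form \eqref{eq:one}
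can be iterated, because its right side is again a positive number raised to
the size of a set. These two observations drive the proof.

\subsection{Theoretical Analysis: Sample Complexity}

\begin{theorem}[Sample complexity of the common set]
\label{thm:main}
Suppose that every draw is uniform on $\V$. Let $d>0$ and $\delta\in(0,1)$,
and let $m$ satisfy
\[
  d+\sqrt{2d\ln(1/\delta)}+\ln(1/\delta)\;\le\; m\;<\;|\V| .
\]
If
\begin{equation}
  N\ge\frac{\ln\bigl[1-(m/|\V|)^{1/D}\bigr]}{\ln(1-1/|\V|)},
  \label{eq:N}
\end{equation}
then $\P(|\CS|>d)\ge1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Theorem~1 of \citet{ellis} follows
by taking
\[
  m=d+\sqrt{2d\ln(1/\delta)}+2\ln(1/\delta).
\]
The condition $m<|\V|$ is implicit in their statement, since otherwise the
right side of \eqref{eq:N} is not a real number. Their conclusion is
$|\CS|\ge d$, which needs no proof when $d=0$ or $\delta=1$. Their hypothesis
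$d\le D$ serves the spectral stage of the attack and is not needed here.
Corollary~\ref{cor:flat} gives the version for non-uniform draws.

\section{Conclusion, Limitations, and Future Work}
\label{sec:conclusion}

The sample complexity bound for common-set prompting follows from Bernoulli's
inequality for one draw, carried through complements and intersections. The
proof is short because it tracks only what the tail bound needs. In
particular, it does not reprove that the membership indicators are NA. Like
the original theorem, it concerns tokens seen under \emph{all} prompts.
NightVision also discards prompts greedily, and we do not quantify the samples
that this saves. Doing so would be a natural next step.

\appendix

\section{Additional Related Work}
\label{app:related}

Inequality \eqref{eq:one} for $\CS$ is not itself new: it follows from the NA
lemma of \citet{ellis} and Theorem~4 of \citet{janson}. Our contribution is
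its direct derivation. For a uniform subset of fixed size, the inequality goes
back to \citet{hoeffding}, and \citet[Section~2.3]{burstein} use it in this
form with $x>1$. \citet{doerr} treats unions of such subsets through negative
correlation. \citet{ai} use Bernoulli's inequality in an inductive bound on
exponential moments for sampling without replacement. \citet{vatutin} study
the generating function of the number of empty cells by a different method,
proving that its roots are real.

The substitution in Lemma~\ref{lem:closure}(iii) is the familiar composition
rule for generating functions under thinning, used here as an inequality. Our
last step is the exponential Markov method of \citet{chernoff}. The better
constant comes from that step, and the Poisson form of the Chernoff bound
\citep[Eq.~(1.8)]{janson} would also give it along the NA route.

\section{Proofs}
\label{app:proofs}

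We prove the closure lemma, deduce Theorem~\ref{thm:main}, and then treat
non-uniform draws. Complements are taken in the ground set $U$.

\begin{lemma}[Closure rules]
\label{lem:closure}
Let $R$ and $R'$ be random subsets of a nonempty finite set $U$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item If always $|R|\le1$, and $\P(v\in R)=t$ for every $v\in U$, then $R$ is
  $t$-sub-binomial.
\item If $R$ is $a$-sub-binomial, then $R^c$ is $(1-a)$-sub-binomial.
\item If $R$ is $a$-sub-binomial, $R'$ is $b$-sub-binomial, and they are
  independent, then $R\cap R'$ is $ab$-sub-binomial.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The size $|S\cap R|$ is $1$ with probability $|S|\,t$ and is $0$
otherwise. By Bernoulli's inequality,
\[
  \E\bigl[x^{|S\cap R|}\bigr]=1+|S|\,t(x-1)\le\bigl(1+t(x-1)\bigr)^{|S|}.
\]

(ii) Exchange $x$ and $y$ in \eqref{eq:two}.

(iii) Apply \eqref{eq:one} to $R'$ conditionally on $R$, and then to $R$ at
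the point $1+b(x-1)>0$:
\[
  \E\bigl[x^{|S\cap R\cap R'|}\bigr]
  \le\E\Bigl[\bigl(1+b(x-1)\bigr)^{|S\cap R|}\Bigr]
  \le\bigl(1+ab(x-1)\bigr)^{|S|}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $U=\V$, $t=1/|\V|$ and $R_{q,k}=\{Y_{q,k}\}$.

\emph{Step 1: The generating function.}
Since $\CS=\bigcap_{q}\bigl(\bigcap_{k}R_{q,k}^{c}\bigr)^{c}$ and the
$R_{q,k}$ are independent, Lemma~\ref{lem:closure} shows that $\CS$ is
$a$-sub-binomial with
\[
  a=\bigl(1-(1-t)^N\bigr)^D .
\]
Hypothesis \eqref{eq:N} says that $(1-t)^N\le1-(m/|U|)^{1/D}$, that is,
$a|U|\ge m$. Taking $S=U$ and $x=e^{-u}$ in \eqref{eq:one} therefore gives,
for every $u>0$,
\begin{equation}
  \E\bigl[e^{-u|\CS|}\bigr]
  \le\bigl(1-a(1-e^{-u})\bigr)^{|U|}
  \le\exp\bigl(-m(1-e^{-u})\bigr).
  \label{eq:laplace}
\end{equation}

\emph{Step 2: Markov's inequality.}
Choose $u=\sqrt{2\ln(1/\delta)/d}$, so that the lower bound on $m$ reads
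$m\ge d(1+u+u^2/2)$. Because $(1+u+u^2/2)e^{-u}\le1$, we get
$m(1-e^{-u})\ge d(u+u^2/2)$. Markov's inequality and \eqref{eq:laplace} now
yield
\[
  \P(|\CS|\le d)
  \le e^{ud}\,\E\bigl[e^{-u|\CS|}\bigr]
  \le e^{-du^2/2}=\delta . \qedhere
\]
\end{proof}

\paragraph{Interpretation of the bound.}
Bernoulli's inequality also gives
$a\ge1-D(1-t)^N\ge1-De^{-N/|\V|}$. Hence, if $m\le|\V|/2$, condition
\eqref{eq:N} holds as soon as $N\ge|\V|\ln(2D)$. For $D\ge2$, this recovers the
total budget of $O(|\V|D\ln D)$ queries found by \citet{ellis}.

For non-uniform draws we use their notion of flatness.

\begin{definition}[$t$-flatness]
Let $\V'\subseteq\V$ and $0<t<1$. We call a distribution on $\V$
\emph{$t$-flat over $\V'$} when each token of $\V'$ has probability at least
$t$.
\end{definition}

\begin{corollary}[Non-uniform draws]
\label{cor:flat}
Suppose that the draws for prompt $q$ have distribution $p_q$, and that
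$p_1,\dots,p_D$ are all $t$-flat over the same set $\V'$. Let $d>0$,
$\delta\in(0,1)$ and
$d+\sqrt{2d\ln(1/\delta)}+\ln(1/\delta)\le m<|\V'|$. If
\[
  N\ge\frac{\ln\bigl[1-(m/|\V'|)^{1/D}\bigr]}{\ln(1-t)},
\]
then $\P(|\CS|>d)\ge1-\delta$.
\end{corollary}

\begin{proof}
Discard every draw outside $\V'$. Keep a draw $Y_{q,k}=v\in\V'$ with
probability $t/p_q(v)$, using a fresh coin each time. Let
$R_{q,k}=\{Y_{q,k}\}$ if the draw is kept, and $R_{q,k}=\emptyset$ otherwise.
These sets are independent and satisfy the hypothesis of
Lemma~\ref{lem:closure}(i) with $U=\V'$. Steps~1 and~2 use no other property
of the $R_{q,k}$, so they apply to $\bigcap_q\bigcup_kR_{q,k}$, which is a
subset of $\CS$.
\end{proof}

\end{document}
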